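\documentclass[12pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}

\newtheorem{prp}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}

\title{{\bf A Short Proof of Linear Convergence for\\
Robust Global Fr\'echet Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{center}
{\large\bf Abstract}
\end{center}

Robust global Fr\'echet regression fits a response in a metric space by
alternating between a weighted Fr\'echet mean and a penalized choice of
observation weights. Li, Sugasawa and Katayama (2025) showed that this
iteration converges linearly. They solve the weight problem case by case,
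bound the resulting update map and invoke the Banach fixed-point theorem.
We obtain their bound, with the same constant, by subtracting two
first-order optimality conditions. The proof needs no formula for the
weights, no fixed-point theorem and no completeness of the response space.
The same subtraction verifies the Lipschitz assumption on the regression
step for matrix and distribution responses, under an explicit deterministic
condition.

\bigskip\noindent
{\bf Key words}: alternating minimization; linear convergence;
optimality condition; random objects; robust estimation

\section{Introduction}

Networks, covariance matrices and probability distributions now often appear
as responses in regression problems. The global Fr\'echet regression of
\cite{PM} treats them all through one criterion, a weighted sum of squared
distances. Like least squares, it can be distorted by a few remote
observations. Remedies for related Fr\'echet models include median-of-means
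aggregation for local regression \citep{IK} and one-step case weighting for
single-index regression \citep{Kurnaz}. For the global model, \cite{LSK}
attach an unknown weight to each observation and penalize its departure
from one by the Elastic net \citep{ZH}. Their main theoretical result,
Proposition~2 of that paper, is the linear convergence of the algorithm that
updates the weights and the fit in turn.

Their argument, the only one we know for this result, has three stages.
A case analysis first gives a piecewise formula for the optimal weights
(their Proposition~1). A Lipschitz bound is then read off this formula and
passed to the full update map. Finally, Banach's theorem supplies a fixed
point, whose identification with a minimizer of the objective is left
implicit.

In this note, we replace these stages by one comparison, between the current
weights and the weights of a minimizer. Each minimizes a quadratic function
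on the same convex set, and the two quadratics differ only in their linear
terms. Subtracting the two optimality conditions therefore cancels
$\ell_1$ part of the penalty and bounds the distance between the weights.
We never need to know which observations are kept, downweighted or discarded.

The device is classical, and only its application here is ours. It underlies
the stability estimates for variational inequalities in \cite{LS} and for
quadratic programs in \cite{Daniel}, and it is the usual proof that a convex
projection is nonexpansive. The closest statistical precedent is the
contraction theorem for the population EM algorithm in \cite{BWY}
(Theorem~1 of the 2014 preprint), which compares an iterate with the optimum
in this way in a Euclidean parameter space. We do not use any of these
results as an ingredient.

Section~2 sets up the problem and states the convergence result. Section~3
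considers matrix and distribution responses, and Section~4 closes with some
remarks. The proofs are in the Appendix. Appendix~A alone is the complete
proof of the main result.

\section{Robust Fr\'echet Regression and Its Convergence}

\subsection{Objective function with regularized weights}

Let $Y_1,\ldots,Y_n$ lie in a metric space $(\U,d)$, and let
$X_1,\ldots,X_n$ be Euclidean covariates with sample mean $\mu_X$ and
invertible sample covariance matrix $\Sigma_X$. Fix the covariate value $x$
at which the fit is wanted, and write
$$
g_i=1+(X_i-\mu_X)^\top\Sigma_X^{-1}(x-\mu_X),
\qquad r_i(u)=g_i\,d^2(Y_i,u).
$$
The $g_i$ may be negative. For tuning parameters $\lambda\geq0$ and
$\gamma>0$, the objective of \cite{LSK} is
\begin{equation}\label{eq:Q}
Q(u,w)=\sum_{i=1}^n\Big\{W_i\,r_i(u)+\lambda(1-W_i)+\gamma(1-W_i)^2\Big\},
\end{equation}
where $u\in\U$ and $w=(W_1,\ldots,W_n)\in[0,1]^n$. We have written $1-W_i$
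for their $|1-W_i|$, since the two agree on $[0,1]$. Thus $Q(u,\cdot)$ is a
quadratic polynomial.

\subsection{Regularity conditions and the algorithm}

We keep the conditions of \cite{LSK} and their numbering. All constants are
positive, and $\|\cdot\|$ is the Euclidean norm.

\begin{itemize}
\item[(C1)] Every $u\in\U$ is within distance $D_u$ of every $Y_i$.

\item[(C2)] $\max_i|g_i|\leq D_g$.

\item[(C3)] The weights lie in
$\W=\{w\in[0,1]^n:\sum_{i=1}^nW_i\geq\xi n\}$, where $0<\xi<1$.

\item[(C4)] Each function $d^2(Y_i,\cdot)$ is $L_d$-Lipschitz on $\U$.

\item[(C5)] The map $\Phi(w)=\argmin_{u\in\U}\sum_{i=1}^nW_i\,r_i(u)$ is well
defined, that is, the minimizer exists and is unique, and it is
$C_u$-Lipschitz from $(\W,\|\cdot\|)$ to $(\U,d)$.
\end{itemize}

Starting from $u^{(0)}\in\U$, the algorithm computes
\begin{equation}\label{eq:alg}
w^{(s+1)}=\argmin_{w\in\W}Q(u^{(s)},w),\qquad u^{(s+1)}=\Phi(w^{(s+1)}).
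\end{equation}
The first step is well defined because $Q(u,\cdot)$ is continuous and
strictly convex, and $\W$ is nonempty, compact and convex. \cite{LSK} take
$u^{(0)}=\Phi(1,\ldots,1)$, while we allow any starting point.

One may read (C3) as a constraint on the optimization, or as the assumption
that the weights which are optimal over $[0,1]^n$ belong to $\W$. The
original proof uses the second reading. In that case, minimizing over
$[0,1]^n$ and over $\W$ gives the same iterates and the same minimizers of
$Q$. Hence the formulation (\ref{eq:alg}) covers both readings.

\subsection{Linear convergence property}

The following statement contains Proposition~2 of \cite{LSK}.

\begin{prp}\label{prp:main}
Assume (C2)--(C5), and put $\rho=\sqrt{n}\,C_uL_dD_g/(2\gamma)$. Then $Q$
attains its minimum on $\U\times\W$, and every minimizer $(u^*,w^*)$
satisfies
\begin{equation}\label{eq:rate}
d(u^{(s)},u^*)\leq\rho^s\,d(u^{(0)},u^*),\qquad s=0,1,2,\ldots.
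\end{equation}
In particular, if $\rho<1$, then $u^*$ is unique and the iterates
(\ref{eq:alg}) converge to it linearly.
\end{prp}

Appendix~A gives the proof. The existence of a minimizer and the bound
(\ref{eq:rate}) hold for every value of $\rho$. Neither (C1) nor the
completeness of $\U$ is used.

\section{Illustrative Models}

The two models of \cite{LSK} are matrices with the Frobenius metric and
univariate distributions with the $L_2$-Wasserstein distance. The second
becomes a subset of $L^2(0,1)$ once distributions are identified with their
quantile functions, so both can be treated inside a Hilbert space. This
covers any bounded closed convex set of matrices, and the set of all
distributions on a compact interval. Write $S(w)=\sum_{i=1}^nW_ig_i$.

\begin{prp}\label{prp:models}
Let $\U$ be a closed convex subset of a real Hilbert space, with the
induced distance. Assume (C1), (C2) and, for some $\kappa>0$,
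\begin{equation}\label{eq:S}
S(w)\geq\kappa n\quad\text{for all }w\in\W.
\end{equation}
Then (C4) and (C5) hold with $L_d=2D_u$ and $C_u=D_gD_u/(\kappa\sqrt{n})$.
Consequently, Proposition~\ref{prp:main} applies with
$\rho=D_g^2D_u^2/(\gamma\kappa)$.
\end{prp}

Since $\sum_ig_i=n$, we have $S(w)=n-\sum_i(1-W_i)g_i\geq n\{1-(1-\xi)D_g\}$
on $\W$. So (\ref{eq:S}) holds whenever $(1-\xi)D_g<1$.

\cite{LSK} instead bound $S(w)$ by Hoeffding's inequality for sub-Gaussian
covariates. That bound concerns one fixed $w$, whereas (C5) concerns all of
$\W$, and a condition such as (\ref{eq:S}) cannot simply be dropped. To see
this, take $X_i\in\{0,1\}$ with sample mean $p\in(0,1)$, $\Sigma_X=p(1-p)$
and $x=1$, so that $g_i=X_i/p$. If $1-p\geq\xi$, the vector
$w_0=(1-X_1,\ldots,1-X_n)$ lies in $\W$. For each $j$ with $X_j=1$, raising
the $j$th coordinate of $w_0$ by any $\varepsilon\in(0,1]$ makes $Y_j$ the
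unique minimizer. Hence (C5) fails as soon as two such responses differ.

\section{Concluding Remarks}

We have derived the linear convergence of robust global Fr\'echet regression
from the optimality conditions of its weight step. The explicit weight
formula remains useful for computation, but the convergence analysis does
not depend on it. The argument uses only that $\W$ is a compact convex
subset of $[0,1]^n$. It therefore applies unchanged under further closed
convex constraints on the weights, where that formula is no longer valid.

The general constant $\rho$ is the one obtained by \cite{LSK}, and we have
not improved it. In particular, convergence is guaranteed only when $\gamma$
is large enough that $\rho<1$.

\appendix
\bigskip
\begin{center}
{\large\bf Appendix}
\end{center}

\section{Proof of Proposition~\ref{prp:main}}

By (C4) and (C5), the function $w\mapsto Q(\Phi(w),w)=\min_uQ(u,w)$ is
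continuous on the compact set $\W$, so $Q$ attains its minimum. Any minimizer
$(u^*,w^*)$ is optimal in each variable separately, so $u^*=\Phi(w^*)$ and
$w^*$ minimizes $Q(u^*,\cdot)$ on $\W$.

Write $u=u^{(s)}$, $w=w^{(s+1)}$ and $h=w-w^*$. The segment between $w$ and
$w^*$ lies in $\W$. Along it, $Q(u,\cdot)$ is smallest at $w$ and
$Q(u^*,\cdot)$ is smallest at $w^*$. Differentiating (\ref{eq:Q}) in the
direction $h$ at these two endpoints gives
$$
\sum_{i=1}^nh_i\big\{r_i(u)-\lambda-2\gamma(1-W_i)\big\}
\ \leq\ 0\ \leq\
\sum_{i=1}^nh_i\big\{r_i(u^*)-\lambda-2\gamma(1-W_i^*)\big\}.
$$
Subtracting, and then using the Cauchy--Schwarz inequality with (C2) and
(C4), we get
$$
2\gamma\|h\|^2\leq\sum_{i=1}^nh_i\{r_i(u^*)-r_i(u)\}
\leq\|h\|\,\sqrt{n}\,D_gL_d\,d(u,u^*).
$$
Therefore, by (C5),
$$
d(u^{(s+1)},u^*)=d(\Phi(w),\Phi(w^*))\leq C_u\|h\|\leq\rho\,d(u^{(s)},u^*),
$$
and (\ref{eq:rate}) follows by induction. If $\rho<1$, then $u^*$ is the
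limit of $u^{(s)}$ and so is unique. \qed

\section{Proof of Proposition~\ref{prp:models}}

As in \cite{LSK}, factoring the difference of squares and applying the
triangle inequality with (C1) gives (C4) with $L_d=2D_u$.

Up to a term free of $u$, the sum $\sum_iW_ir_i(u)$ is $S(w)>0$ times the
squared distance from $u$ to $S(w)^{-1}\sum_iW_ig_iY_i$. A nonempty closed
convex subset of a Hilbert space has exactly one point nearest to any given
point, so $\Phi$ is well defined.

For $w,w'\in\W$, put $u=\Phi(w)$, $u'=\Phi(w')$ and $v=u-u'$. The optimality
conditions along the segment between $u$ and $u'$ are
$$
\sum_{i=1}^nW_ig_i\langle u-Y_i,v\rangle\ \leq\ 0\ \leq\
\sum_{i=1}^nW_i'g_i\langle u'-Y_i,v\rangle.
$$
Substitute $u=u'+v$ on the left and subtract. Since $\langle v,v\rangle=d^2(u,u')$,
the Cauchy--Schwarz inequality with (C1) and (C2) yields
$$
S(w)\,d^2(u,u')\leq\sum_{i=1}^n(W_i'-W_i)g_i\langle u'-Y_i,v\rangle
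\leq\sqrt{n}\,D_gD_u\,\|w-w'\|\,d(u,u').
$$
Together with (\ref{eq:S}), this is (C5) with $C_u=D_gD_u/(\kappa\sqrt{n})$.
\qed

\end{document}
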